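# A Sharp Logarithmic Rate for Nonlinear Simplicial Decomposition on Pseudo-Convex Problems with Interior Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplicial decomposition with nonlinear column generation is known to converge for pseudo-convex objective functions. We determine its worst-case dimension-free rate for gradient projection columns that are prolonged to the boundary. We assume that all columns are kept, that the master problems are solved exactly, that the initial level set keeps a given distance from the relative boundary of the feasible set, and that the unprolonged steps are no longer than this distance.

The worst-case error after $t$ iterations is then of order $1/\log t$ for Lipschitz objectives, and of order $1/\log^2 t$ for objectives with Lipschitz gradients. The examples are infinitely differentiable, and their dimension grows with $t$. No dimension-free rate remains if the columns are generated by linear programs, if they are not prolonged, if the master problem is replaced by a line search, or if the distance assumption is dropped.

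## 1 Introduction

Simplicial decomposition (Holloway, 1974; von Hohenbalken, 1977) minimizes a function over a polytope by minimizing it over the convex hull of a growing set of columns. Larsson, Patriksson and Rydergren (1997) proposed to obtain each column from a regularized subproblem and to prolong it to the boundary of the feasible set. We call their method SDN. Their main theorem states that it converges for every continuously differentiable pseudo-convex objective function. It gives no rate.

We ask how far that theorem can be strengthened. The usual proofs of rates compare the objective error with the length of the gradient, and pseudo-convexity permits no such comparison. There is nevertheless reason to hope for a rate. Away from the boundary, the prolongation removes all dependence on the length of the gradient. SDN shares this property with the normalized gradient method, which is efficient on this problem class.

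We show that a dimension-free rate exists, but that it is only logarithmic. Consider the Euclidean regularization. Let the feasible set have diameter at most $D$, let the initial level set have distance at least $\rho$ from its relative boundary, and let the unprolonged steps have length at most $\rho$. We count the iterations needed to reach a value no larger than the maximum of the objective on a ball of radius $r$ around a solution. For $\rho\le D/12$ and $r\le\rho/24$, the worst case over all dimensions is

$$\exp\left(\Theta\left(\frac{D^2}{\rho r}\right)\right).$$

The normalized gradient method needs only $O(D^2/r^2)$ iterations. Exact minimization over all previous columns can thus be exponentially slower than a method with no master problem.

Section 2 states the method and the assumptions, and reviews earlier work. Section 3 proves the upper bound, and Section 4 constructs the matching example. Section 5 examines modifications of the method, and Section 6 concludes.

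## 2 Background and Motivation

We study the problem

[NLP]
$$f^*=\min_{x\in X}f(x),$$

where $X\subset\mathbb R^n$ is a polytope, and we fix a solution $x^*$. We work in the affine hull of $X$, so equality constraints, such as flow conservation, are allowed. Balls and gradients are taken relative to this hull. Norms are Euclidean, and $B(x,r)$ denotes a closed ball.

### 2.1 The Method and the Assumptions

With the Euclidean regularization, SDN reads as follows.

0. (*Initialization*): Choose $x^0\in X$ and $\gamma>0$, and let $t=0$.
1. (*Column generation*): Stop if $x^t$ is optimal. Otherwise, let $\hat y^t$ solve

   [RLP] $\qquad\displaystyle\min_{x\in X}\ \langle\nabla f(x^t),x\rangle+\frac\gamma2\|x-x^t\|^2.$
2. (*Prolongation*): Let $y^t$ be the last point of $X$ on the ray from $x^t$ through $\hat y^t$.
3. (*Master problem*): Let $x^{t+1}$ minimize $f$ over $X_{t+1}=\operatorname{conv}\{x^t,y^0,\dots,y^t\}$. Increase $t$ and return to Step 1.

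After a stop, all later iterates are taken to equal the last one. Our results and proofs are unchanged if $x^0$ is also kept as a column.

Let $G$ be the maximum of $\|\nabla f\|$ on $X$, and let $L\le\infty$ be the Lipschitz constant of $\nabla f$ on $X$. We make three assumptions.

- **(A1)** The diameter of $X$ is at most $D$. The function $f$ is continuously differentiable and pseudo-convex on $X$, that is, $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$.
- **(A2)** $B(x,\rho)\subseteq X$ whenever $x\in X$ and $f(x)\le f(x^0)$, where $\rho>0$.
- **(A3)** $\gamma\ge G/\rho$.

For $0<r\le\rho$, let $f_r$ be the maximum of $f$ on $B(x^*,r)$. By (A2), $\nabla f(x^*)=0$, and therefore

$$f_r-f^*\le\min\{Gr,\ Lr^2/2\}.\tag{1}$$

### 2.2 Earlier Results

García, Marín and Patriksson (2003) extended the convergence theory of SDN and gave conditions for finite convergence. In a sequel (2011) they studied the prolongation numerically. Larsson, Migdalas and Patriksson (2015) proved convergence for a more general column generation principle.

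For smooth convex objectives, linear columns give an error of $O(1/t)$ (Jaggi, 2013). For smooth nonconvex objectives, rates are known for a measure of stationarity (Lacoste-Julien, 2016), but that measure does not bound the error of a pseudo-convex function. We know of no earlier rate, or lower bound, for SDN on the pseudo-convex class.

The accuracy measure $f_r$ and the bound $O(D^2/r^2)$ for normalized gradient steps go back to Nesterov (1984); see also Kiwiel (2001). Manselli and Pucci (1991) bounded the length of steepest descent curves of quasi-convex functions, with constants that depend on the dimension.

Two known ideas lie behind our proofs. The first is that triangular truncation of matrices has logarithmic norm (Kwapień and Pełczyński, 1970), which is related to the decomposition of an interval into logarithmically many dyadic pieces. The second is to prescribe the iterates of a counterexample first and to interpolate a function afterwards, as Bolte and Pauwels (2022) do. Everything we need is proved below.

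## 3 A Dimension-Free Convergence Rate

Write $v^t=y^t-x^t$. The first lemma collects the properties of the method that we use.

**Lemma 1 (Past and future lie on opposite sides).** *Assume (A1)–(A3), and let $x^t$ be non-optimal. Then $v^t$ is a positive multiple of $-\nabla f(x^t)$, $\rho\le\|v^t\|\le D$, and*

$$\langle v^t,y^i-x^t\rangle\le0,\qquad\langle v^i,x^t-x^i\rangle>0\qquad(i<t).\tag{2}$$

*If $0<r\le\rho$ and $f(x^t)>f_r$, then also*

$$\langle v^t,x^*-x^t\rangle>r\|v^t\|.\tag{3}$$

*Proof.* The objective values do not increase, so (A2) and (A3) give $\hat y^t=x^t-\nabla f(x^t)/\gamma$. The gradient is nonzero by pseudo-convexity. The statements on the direction and length of $v^t$ follow.

The first inequality in (2) is the optimality condition of the master problem. Since $v^i$ is a descent direction, $f(x^t)\le f(x^{i+1})<f(x^i)$, and pseudo-convexity gives the second. For (3), apply pseudo-convexity to $x^t$ and the point $x^*-rv^t/\|v^t\|$. □

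Inequality (3) forces the directions to be positively correlated on average. By (2), such correlation must be offset by movement of the iterates, on every time scale. The next lemma shows that a bounded sequence can supply this movement on only a limited number of scales.

**Lemma 2 (A bound on the number of scales).** *Let $T=2^K$, and let $x_t,v_t$, $t=1,\dots,T$, be vectors of norm at most one such that*

$$\langle v_i+v_t,\ x_t-x_i\rangle\ge\langle v_i,v_t\rangle\qquad(i<t).\tag{4}$$

*If every convex combination of the $v_t$ has norm at least $\varepsilon>0$, then $K\le17/\varepsilon$.*

*Proof.* Extend both sequences periodically. On $T$-periodic sequences use the inner product $[p,q]=T^{-1}\sum_{t=1}^T\langle p_t,q_t\rangle$ and its norm. The shift $(Sp)_t=p_{t+1}$ is an orthogonal operator. Put $S_k=S^{2^k}$, and define moving averages by

$$v^{(0)}=v,\qquad v^{(k+1)}=\tfrac12(I+S_k)v^{(k)}.$$

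Define $x^{(k)}$ in the same way. With $B_k=\frac12(I-S_k)$, let

$$V_k=\|v^{(k)}\|^2,\quad a_k=\|B_kv^{(k)}\|,\quad b_k=\|B_kx^{(k)}\|,\quad A_k=[v^{(k)},(S_k-S_k^{-1})x^{(k)}].$$

The hypotheses and the parallelogram law give

$$\varepsilon^2\le V_k\le1,\qquad V_{k+1}=V_k-a_k^2,\qquad\sum_kb_k^2\le1.\tag{5}$$

We first bound $A_k$ from below. For $0<m<T$, average (4) over the $T$ pairs $(i,i+m)$. Only $m$ pairs wrap around the period, and each of them violates (4) by at most $5$. The terms $\langle v_i,x_i\rangle$ cancel, so

$$[v,(S^m-S^{-m})x]\ge[v,S^mv]-5m/T.$$

For $k<K$, average this over $m=2^k+j'-j$ with $0\le j,j'<2^k$. The result is

$$A_k\ge[v^{(k)},S_kv^{(k)}]-5\cdot2^{k-K}=V_k-2a_k^2-5\cdot2^{k-K}.\tag{6}$$

We next bound $A_k$ from above. The identities $4B_k^*B_k=2I-S_k-S_k^{-1}$ and $\frac14(I+S_k)^*(I+S_k)=I-B_k^*B_k$ give

$$2A_k-A_{k+1}=\big[B_kv^{(k)},\ \big(4(S_k-S_k^{-1})+S_k^2-S_k^{-2}\big)B_kx^{(k)}\big]\le10\,a_kb_k.$$

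Since $S_K=I$, we have $A_K=0$, and hence $A_k\le5\sum_{j=k}^{K-1}2^{k-j}a_jb_j$. Insert this in (6) and divide by $V_k$. Since $V_k\ge V_j$ for $j\ge k$,

$$1\le5\sum_{j=k}^{K-1}2^{k-j}\frac{a_jb_j}{V_j}+\frac{2a_k^2}{V_k}+\frac{5\cdot2^{k-K}}{\varepsilon^2}.\tag{7}$$

By (5),

$$\sum_{j<K}\frac{a_j^2}{V_j^2}\le\sum_{j<K}\Big(\frac1{V_{j+1}}-\frac1{V_j}\Big)\le\frac1{\varepsilon^2},\qquad\sum_{j<K}\frac{a_j^2}{V_j}\le\sum_{j<K}\ln\frac{V_j}{V_{j+1}}\le2\ln\frac1\varepsilon.$$

In particular, $\sum_{j<K}a_jb_j/V_j\le1/\varepsilon$ by the Cauchy–Schwarz inequality. Let $k_0=\lceil\log_2(5/\varepsilon^2)\rceil$, and sum (7) over $0\le k<K-k_0$. Whether or not this range is empty, we obtain

$$K\le k_0+\frac{10}\varepsilon+4\ln\frac1\varepsilon+1\le\frac{10}\varepsilon+7\ln\frac1\varepsilon+5\le\frac{17}\varepsilon.\qquad\square$$

**Theorem 3 (Upper bound).** *Assume (A1)–(A3), and let $0<r\le\rho$. If*

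$$\log_2t\ge\frac{18D^2}{\rho r},$$

*then $f(x^t)\le f_r$, and hence $f(x^t)-f^*\le\min\{Gr,Lr^2/2\}$.*

*Proof.* Put $\varepsilon=\rho r/D^2\le1$ and $K=\lfloor\log_2t\rfloor>17/\varepsilon$. Suppose that $f(x^t)>f_r$. Then Lemma 1 applies to all iterates up to $x^t$.

Consider the vectors $(x^s-x^*)/D$ and $v^s/D$ for $s=1,\dots,2^K$. The two inequalities in (2) together give (4). By (2) and (3),

$$\langle v^s,x^*-y^0\rangle\ge\langle v^s,x^*-x^s\rangle>\rho r.$$

Since $\|x^*-y^0\|\le D$, every convex combination of the vectors $v^s/D$ has norm at least $\varepsilon$. This contradicts Lemma 2. The last statement follows from (1). □

## 4 A Worst-Case Example

In the example, the useful columns form a queue, and the entire queue lies in the hyperplane tangent to the current level set. The method replaces the oldest group of columns in the queue by two new groups. One pass therefore doubles the length of the queue, while the advance along the direction to the solution is of order $1/N$. We show that this can continue for $N$ passes.

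We construct first the centres of the groups, then the columns, and finally the objective function.

### 4.1 A Tree of Points

Take the binary tree with nodes $1,\dots,2^{N+1}-1$, in which node $a$ has the left child $2a$ and the right child $2a+1$. Let $|a|=\lfloor\log_2a\rfloor$ be the depth of $a$, and call $a$ *inner* if $|a|<N$. A node counts as its own ancestor and descendant.

Choose orthonormal vectors consisting of one vector $u$ and a pair $e_a,e_a'$ for each inner node. Let $E_a$ be the plane spanned by this pair, and put $\xi=N^{-1/2}$.

For each inner node $a$ we define *drifts* $c_g^a$, $|a|\le g<N$, and write $\Phi_g^a=\|c_g^a\|^2$. At the root,

$$c_g^1=\frac{\exp(-g/N)}{4N}\,u.$$

Suppose that the drifts of a node $a$ of depth $k$ are given. Define $p_{k+1}^a,\dots,p_N^a\in E_a$ by

$$p_{k+1}^a=-\frac{\Phi_k^a}{\xi}e_a+\xi e_a',\qquad p_{g+1}^a=p_g^a+w_g^a\quad(k<g<N),$$

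where $w_g^a\in E_a$ solves

$$\langle w_g^a,p_g^a\rangle=0,\qquad\langle w_g^a,\xi e_a\rangle=-\Phi_g^a.\tag{8}$$

The children of $a$ receive the drifts

$$c_g^{2a}=c_g^a,\qquad c_g^{2a+1}=c_g^a+w_g^a\qquad(k<g<N).$$

Finally, define steps $s_j$ and points $z_j$ by

$$s_{2a}=c_k^a+\xi e_a,\qquad s_{2a+1}=c_k^a+p_{k+1}^a,\qquad z_1=0,\qquad z_j=z_{\lfloor j/2\rfloor}+s_j.$$

**Lemma 4 (Control of the drifts).** *The construction is well defined. For every inner node $a$ and all admissible indices:*

1. $\Phi_g^a\le(1+|a|/N)/(16N^2)$;
2. $p_g^a=-\alpha_ge_a+\beta_ge_a'$, *where $0<\alpha_g\le\xi/8$ and $7\xi/8\le\beta_g\le\xi$;*
3. $\langle c_g^a,c_h^a\rangle\ge\exp((h-g)/N)\,\Phi_h^a>0$ *for $g\le h$.*

*Proof.* Statements 1 and 3 hold at the root. Assume them at $a$, and omit the index $a$. Then $\sigma_g:=\Phi_g/\xi\le\xi/(8N)$. With $\tau_g=\alpha_g/\beta_g$, the system (8) gives

$$w_g=-\sigma_g(e+\tau_ge'),\qquad\alpha_{g+1}=\alpha_g+\sigma_g,\qquad\beta_{g+1}=\beta_g-\sigma_g\tau_g.$$

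Induction on $g$ gives statement 2 and $0<\tau_g\le1/7$. Further,

$$\|w_g\|^2\le\frac1{16N^3},\qquad0<\tau_{g+1}-\tau_g=\frac{\sigma_g(1+\tau_g^2)}{\beta_{g+1}}\le\frac1N.$$

The plane $E_a$ is orthogonal to all drifts of $a$, so statement 1 passes to the children.

Statement 3 and the Cauchy–Schwarz inequality give $\Phi_g\ge\exp(2(h-g)/N)\Phi_h$. The derivative of $\ln(1+\tau^2)$ is at most one. Hence

$$\frac{\langle w_g,w_h\rangle}{\|w_h\|^2}=\frac{\Phi_g}{\Phi_h}\cdot\frac{1+\tau_g\tau_h}{1+\tau_h^2}\ge\frac{\Phi_g}{\Phi_h}\cdot\frac{1+\tau_g^2}{1+\tau_h^2}\ge\exp\Big(\frac{h-g}N\Big).$$

Thus statement 3 also passes to the children. □

We record the coordinates of the points. The component of $z_b$ in $E_a$ is $\xi e_a$ if $b$ descends from $2a$, is $p_{|b|}^a$ if $b$ descends from $2a+1$, and is zero otherwise. Lemma 4 therefore gives

$$\|z_b\|^2<1.1,\qquad 1/N\le\|s_j\|^2\le1.15/N.\tag{9}$$

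Let $j$ have the parent $a$. We shall use the following fact:

$$\text{in each plane }E_q\text{, the components of }s_j\text{ and }z_a\text{ are orthogonal.}\tag{10}$$

Indeed, one of them is zero unless $a$ descends from $2q+1$, and in that case they are $w_{|a|}^q$ and $p_{|a|}^q$. Since $\langle s_j,u\rangle\ge\exp(-1)/(4N)$ and $\langle z_a,u\rangle\le1/4$, it follows that

$$\langle s_j,u-z_a\rangle\ge\frac{3\exp(-1)}{16N}>\frac{0.068}N.\tag{11}$$

The next lemma expresses the queue property.

**Lemma 5 (The sign pattern).** *Let $j$ have the parent $a$, let $b$ be any node, and put $\Delta=\langle s_j,z_b-z_a\rangle$. Then $\Delta<0$ if $b<a$, and $\Delta=0$ if $a\le b<j$ or $b$ is the sibling of $j$. In all other cases $\Delta>0$.*

*Proof.* Let $g=|a|$ and $m=|b|$. Let $q$ be the deepest common ancestor of $a$ and $b$, and write $c_h=c_h^q$ and $\Phi_h=\Phi_h^q$. The span of $u$ and the planes of the proper ancestors of $q$ contributes to $\Delta$ the amount

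$$F(m)=\Big\langle c_g,\ \sum_{h=|q|}^{m-1}c_h-\sum_{h=|q|}^{g-1}c_h\Big\rangle.$$

By Lemma 4, $F$ is strictly increasing. Also, $F(g)=0$ and $F(g+1)=\Phi_g$.

Of the remaining planes, only $E_q$ can contain nonzero components of both $s_j$ and $z_b$. By (10), $\Delta-F(m)$ equals the inner product of these two components.

Suppose first that $q\ne a$.

- If $b=q$, then $m<g$, $b<a$ and $\Delta=F(m)<0$.
- If $a$ descends from $2q$ and $b$ from $2q+1$, then $\Delta=F(m)$. The cases $m<g$, $m=g$ and $m>g$ correspond to $b<a$, $a<b<j$ and $b>j$.
- If $a$ descends from $2q+1$ and $b$ from $2q$, then (8) gives $\Delta=F(m)-F(g+1)$. The cases $m\le g$, $m=g+1$ and $m>g+1$ correspond to $b<a$, $a<b<j$ and $b>j$.

Suppose next that $q=a$. The case $b=a$ is trivial, so let $m\ge g+1$.

- If $b$ descends from $j$, then $E_a$ contributes $\xi^2$ or $\langle p_{g+1}^a,p_m^a\rangle$. Both are positive, so $\Delta>0$.
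- If $j=2a+1$ and $b$ descends from $2a$, then $\Delta=F(m)-F(g+1)$. This is zero for the sibling and positive for its proper descendants.
- If $j=2a$ and $b$ descends from $2a+1$, then $E_a$ contributes $\langle\xi e_a,p_m^a\rangle=-\sum_{h=g}^{m-1}\Phi_h$. Hence
$$\Delta=\sum_{h=g}^{m-1}\big(\langle c_g,c_h\rangle-\Phi_h\big).$$
The first term is zero, and every later term is positive by statement 3 of Lemma 4. □

### 4.2 From the Tree to the Columns

The steps $s_j$ are too short to be prolonged steps, and they do not give the strict inequality in (2). We therefore write each of them as the mean of $M$ long orthogonal steps, and then perturb the points.

**Lemma 6 (An exponentially long sequence of columns).** *Let $2\le M\le N$ be integers, $T=M(2^{N+1}-2)$ and $\lambda=\frac12\sqrt{M/N}$. In $\mathbb R^{T+1}$ there are a unit vector $u$ and, for $0\le t<T$, points $x^t,y^t$ and unit vectors $\nu^t\perp u$ such that, with $v^t=y^t-x^t$:*

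1. $x^t\in\operatorname{conv}\{x^{t-1},y^0,\dots,y^{t-1}\}$ *for $t\ge1$, and $\langle v^t,y-x^t\rangle\le0$ for $y\in\{x^0,y^0,\dots,y^{t-1}\}$;*
2. $\langle v^t,x^s-x^t\rangle>0$ *for $s>t$;*
3. $\langle v^t,u-x^t\rangle>\|v^t\|/(16\sqrt{MN})$;
4. $\|x^t\|<3/2$, $\|y^t\|<2$ *and* $\langle\nu^t,y^t\rangle>5\lambda/4$;
5. $\langle\nu^t,x^s\rangle<\lambda/4$ *for all $s$, and $\langle\nu^t,y^s\rangle<\lambda/4$ for $s\ne t$.*

*Proof.* For each node $j\ge2$, add a new orthogonal space of dimension $M-1$. In it, choose the vertices $n_{j1},\dots,n_{jM}$ of a regular simplex with

$$\sum_kn_{jk}=0,\qquad\|n_{jk}\|^2=(M-1)\|s_j\|^2,\qquad\langle n_{jk},n_{jl}\rangle=-\|s_j\|^2\quad(k\ne l).$$

The total dimension is now $T+1$. Number the pairs $(j,k)$ lexicographically by $t=0,\dots,T-1$, and call $a=\lfloor j/2\rfloor$ the *parent of step $t$*.

*The unperturbed points.* Set

$$x^t=z_a,\qquad v^t=s_j+n_{jk},\qquad y^t=z_j+n_{jk},\qquad\nu^t=n_{jk}/\|n_{jk}\|.$$

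We call $y^t$ a column of node $j$, and regard $x^0=0$ as the only column of the root. The mean of the columns of a node $b$ is $z_b$. We have $\|v^t\|^2\le1.15M/N$ and $\|n_{jk}\|\ge\sqrt2\lambda$, so statements 3–5 follow from (9) and (11).

Let $W_t$ consist of those points among $x^0,y^0,\dots,y^{t-1}$ that are columns of the nodes $a,\dots,j$. Then

$$y^t\in W_{t+1}\subseteq W_t\cup\{y^t\},$$

and the inclusion is an equality when steps $t$ and $t+1$ have the same parent.

For a column $y$ of a node $b\ne j$, the number $\langle v^t,y-x^t\rangle$ equals $\Delta$ in Lemma 5. For the columns of $j$ other than $y^t$ it equals zero. Consequently, this number is

- zero on $W_t$;
- negative at all other columns preceding $y^t$;
- positive at $y^t$, and at every later column whose step has a different parent.

In particular, $y^t\notin\operatorname{aff}W_t$. By induction, every $W_t$ is affinely independent.

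*The perturbation.* For small $\theta\ge0$, redefine the points recursively, keeping $x^0=0$, the vectors $\nu^t$ and the index sets of the $W_t$. For $t\ge1$, set

$$x^t=(1-\theta)\bar x+\theta y^{t-1}.$$

Here $\bar x=x^{t-1}$ if steps $t-1$ and $t$ have the same parent. Otherwise, $\bar x$ is the mean of the new columns of the parent of step $t$. Let the new $v^t$ be the projection of the unperturbed $v^t$ onto the space of vectors normal to the new $\operatorname{aff}W_t$, and put $y^t=x^t+v^t$.

For $\theta=0$ this reproduces the unperturbed points. By affine independence, the recursion is continuous at $\theta=0$. Fix $\theta>0$ so small that all the strict inequalities above persist, including statements 3–5. Since $x^t\in\operatorname{conv}W_t$, the equalities on $W_t$ hold by construction. This proves statement 1.

For statement 2, fix $t$. We show by induction on $s\ge t$ that $\langle v^t,y^s-x^t\rangle>0$. This is clear for $s=t$. For $s>t$, the point $x^s$ is a convex combination of points in $W_t\cup\{y^t,\dots,y^{s-1}\}$, with a positive weight on $y^{s-1}$. The induction hypothesis thus gives

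$$\langle v^t,x^s-x^t\rangle>0,$$

which is statement 2. If steps $s$ and $t$ have different parents, then $\langle v^t,y^s-x^t\rangle>0$ is one of the preserved inequalities. If they have the same parent, then $W_s\supseteq W_t\cup\{y^t\}$. In that case $v^s\perp v^t$, and $\langle v^t,y^s-x^t\rangle=\langle v^t,x^s-x^t\rangle>0$. □

### 4.3 The Objective Function

**Lemma 7 (Pseudo-convex interpolation).** *Let $r>0$, and let $x^*$ and finitely many $x^t,v^t\in\mathbb R^n$ satisfy*

$$\langle v^t,x^s-x^t\rangle>0\quad(s>t),\qquad\langle v^t,x^*-x^t\rangle>r\|v^t\|.$$

*Let $U$ be an open convex set containing $B(x^*,r)$ and all $x^t$, and let $X$ be a full-dimensional polytope. There is a $C^\infty$ pseudo-convex function $f$ on $\mathbb R^n$, minimized at $x^*$, such that:*

1. $-\nabla f(x^t)$ *is a positive multiple of $v^t$, and $x^t$ is the unique minimizer of $f$ on $\{x:\langle v^t,x-x^t\rangle\le0\}$;*
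2. $\{x:f(x)\le f(x^0)\}\subseteq U$;
3. $f(x)-f(x^*)\ge c\max\{Gr,Lr^2\}$ *whenever $\|x-x^*\|\ge r$.*

*Here $G$ and $L$ are measured on $X$, and $c>0$ is an absolute constant.*

*Proof.* Put $d^t=v^t/\|v^t\|$. For small $\beta>0$, each of the smooth convex functions

$$q_t(x)=\langle d^t,x^t-x\rangle+\beta\sqrt{\beta^4+\|x-x^t\|^2}$$

is negative on $B(x^*,r)$ and at all $x^s$ with $s>t$. At $x^t$ it has a positive value, the gradient $-d^t$ and the Hessian $I/\beta$.

Choose constants $\kappa_t>0$ in decreasing order of $t$. Take each so large that $\kappa_tq_t<-2$ on the ball, and that $\kappa_tq_t(x^t)$ exceeds both $\|x^t-x^*\|^2$ and all $\kappa_sq_s(x^t)$, $s>t$, by more than $2$.

The convex hull of the ball and the points $x^t$ is a compact subset of $U$. We can therefore choose finitely many affine functions $m_i$, negative on this hull, such that $\{x:m_i(x)\le1\text{ for all }i\}\subseteq U$. Take $\kappa>\kappa_0q_0(x^0)$ so large that every $\kappa m_i$ is less than $-2$ on the hull.

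List the functions $\|x-x^*\|^2$, $\kappa_tq_t$ and $\kappa m_i$ as $g_1,\dots,g_J$, and form their regularized maximum

$$h(x)=\mathbb E\max_{l}\,\big(g_l(x)+\zeta_l\big).$$

Here the $\zeta_l$ are independent, with a smooth even density supported in $[-1,1]$. The function $h$ is convex, and it is $C^\infty$ because it is a mollified maximum composed with smooth functions. It is at least $\max_lg_l$, and it equals $g_l$ wherever $g_l$ exceeds all the others by $2$.

It follows that $h=\kappa_tq_t$ near $x^t$, and that $h>\kappa>h(x^0)$ outside $U$. Thus $h$ has properties 1 and 2, with uniqueness following from convexity and the positive definite Hessian at $x^t$. It also follows that $h(x)\ge\|x-x^*\|^2$, with equality on the ball.

Fix a smooth nondecreasing function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For $\eta>0$, let

$$f(x)=r^2\chi\big(h(x)/r^2\big)+\eta h(x)=r^2\chi\big(\|x-x^*\|^2/r^2\big)+\eta h(x).$$

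The first expression is a transformation of the convex function $h$ with a positive derivative. Hence $f$ is pseudo-convex and inherits properties 1 and 2.

In the second expression, the radial term has a gradient of norm at most $Cr$ and a Hessian of norm at most $C$, where $C$ depends only on $\chi$. For small $\eta$ we get $G\le2Cr$ and $L\le2C$. Since $f(x)-f(x^*)\ge r^2$ for $\|x-x^*\|\ge r$, property 3 holds with $c=1/(2C)$. □

### 4.4 The Lower Bound

We can now prove the main result.

**Theorem 8 (Lower bound).** *Let $0<\rho\le D/12$ and $0<r\le\rho/24$. There are a polytope $X$, a point $x^0\in X$ and a $C^\infty$ pseudo-convex function $f$, satisfying (A1) and (A2), such that for every $\gamma\ge G/\rho$ the iterates of SDN satisfy*

$$f(x^t)-f^*\ge c\max\{Gr,Lr^2\}\qquad\text{for all }t\le2^{D^2/(1656\rho r)}.$$

*Here $c>0$ is an absolute constant, and the master problems defining these iterates have unique solutions.*

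*Proof.* By scaling, let $D=6$, so that $\rho\le1/2$. Put

$$N=\lfloor1/(46\rho r)\rfloor,\qquad M=\lceil4\rho^2N\rceil.$$

Then $4\rho^2N>96/46-4\rho^2>1$, and therefore $2\le M\le\min\{N,8\rho^2N\}$. Apply Lemma 6. Its parameters satisfy

$$\rho\le\lambda\le\tfrac12,\qquad\frac1{16\sqrt{MN}}\ge\frac1{16\sqrt8\,\rho N}>r,\qquad T\ge2^{N+1}>2^{D^2/(1656\rho r)}.$$

Choose a polytope $P$ with $B(0,2)\subseteq P\subseteq B(0,3)$, and define

$$X=\{x\in P:\langle\nu^t,x\rangle\le\langle\nu^t,y^t\rangle\text{ for all }t\},$$
$$U=\{x:\|x\|<3/2,\ \langle\nu^t,x\rangle<\lambda/4\text{ for all }t\}.$$

By statements 4 and 5 of Lemma 6, $X$ contains all $y^t$ and the set $U+B(0,\lambda)$. The set $U$ contains all $x^t$ and $B(u,r)$. Take $f$ from Lemma 7 with $x^*=u$. Then (A1) and (A2) hold.

Suppose that SDN has reached $x^t$ with the columns $y^0,\dots,y^{t-1}$. By Lemma 1, its ray has the direction $v^t$. This ray leaves $X$ at $y^t$, through the constraint with normal $\nu^t$. If $t+1<T$, then statement 1 of Lemma 6 shows that $X_{t+1}$ contains $x^{t+1}$ and lies in the half-space $\langle v^{t+1},x-x^{t+1}\rangle\le0$. By Lemma 7, $x^{t+1}$ is the unique solution of the master problem.

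The method thus generates $x^0,\dots,x^{T-1}$. By statement 3 of Lemma 6, all these points lie outside $B(u,r)$. Property 3 of Lemma 7 completes the proof. □

Multiplying $f$ by a small constant makes the example valid for any prescribed $\gamma>0$. Theorems 3 and 8 together show that, for $\rho\le D/12$ and all sufficiently large $t$,

$$\sup\frac{f(x^t)-f^*}{G}=\Theta\Big(\frac{D^2}{\rho\log t}\Big),\qquad\sup\frac{f(x^t)-f^*}{L}=\Theta\Big(\frac{D^4}{\rho^2\log^2t}\Big).$$

The suprema are over all nonconstant problems satisfying (A1)–(A3), in all dimensions, and the implied constants are absolute.

We add two remarks. First, the dimension has to grow with $t$. By (2), $\langle v^t,y^t-y^i\rangle\ge\|v^t\|^2$ for $i<t$, so any two columns are at least $\rho$ apart. In dimension $n$ there can then be at most $(1+2D/\rho)^n$ of them.

Second, Hessian information does not help in the example. At each constructed iterate, $\nabla^2f$ is a positive multiple of the identity, and the Newton step is $\beta d^t$. If $\beta\le\rho$ is chosen in Lemma 7, then the Newton and diagonalized Newton subproblems are well defined at these iterates and produce the same prolonged columns.

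## 5 Modifications of the Method

Although the rate in Theorem 3 is slow, it needs every ingredient of SDN, as well as assumption (A2).

**Proposition 9 (Modifications without a rate).** *There is an absolute constant $c'>0$ with the following property. For every $T$, every $\gamma>0$ and each modification below, there is a $C^\infty$ problem satisfying (A1) with $D=10$ for which $f(x^T)-f^*\ge c'\max\{G,L\}$.*

1. *The columns are solutions of the linearized problem.*
2. *The regularization is $\frac\gamma2\langle x-x^t,Q(x^t)(x-x^t)\rangle$, for a suitable continuous symmetric matrix function $Q$ with eigenvalues in $[1/3,3]$.*
3. *The master problem is replaced by an exact line search on $[x^t,y^t]$.*
4. *The prolongation is omitted.*
5. *The method is unchanged, but no lower bound on $\rho$ is imposed.*

*In cases 1–4, (A2) and (A3) hold with $\rho=1/4$.*

*Proof.* Let $u,e_0,\dots,e_T$ be an orthonormal basis, let $P$ be a polytope with $B(0,2)\subseteq P\subseteq B(0,3)$, and let $\tau>0$ be small. We apply Lemma 7 with $x^0=0$, $x^*=u$, $r=1/2$ and $U=\{x:\|x\|<7/4\}$ to the data below. We then multiply $f$ by a sufficiently small positive constant. Unless stated otherwise, $X=P$ and $v^t=u+e_t$.

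1. Let $X=\operatorname{conv}(P\cup\{5e_0,\dots,5e_T\})$ and $x^{t+1}=x^t+\tau(5e_t-x^t)$. Since $5>3\sqrt2$, the linearized problem has the unique solution $5e_t$. The set $X_t$ lies in the span of $e_0,\dots,e_{t-1}$, which is orthogonal to $v^t$. Hence $x^t$ solves the master problem.

2. Let $x^{t+1}=x^t+\tau e_t$ and $Q(x^t)=I+ue_t^{\mathsf T}+e_tu^{\mathsf T}+uu^{\mathsf T}$. The eigenvalues of this matrix belong to $\{1,(3\pm\sqrt5)/2\}$. Extend $Q$ by a partition of unity. Since $Q(x^t)e_t=v^t$, the ray has the direction $e_t$, and we conclude as in case 1.

3. Let $v^t=u+(-1)^te_0$ and $x^{t+1}=x^t+\tau v^t$. Consecutive directions are orthogonal, so these are exact line search steps.

4. Take the function from case 3. By induction, $\|x^T-x^0\|\le TG/\gamma$, which is less than $1/2$ after scaling.

5. Let $X=\{x\in P:\langle e_t,x\rangle\le\tau\text{ for all }t\}$ and $x^{t+1}=x^t+\tau v^t$. The prolongation stops at $y^t=x^{t+1}$. This point solves the master problem, since $\langle v^{t+1},x^i-x^{t+1}\rangle\le0$ for $i\le t$.

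In each case $x^T$ lies outside $B(u,1/2)$, so property 3 of Lemma 7 gives the result with $c'=c/4$. □

The iterates in case 1 are also those of the Frank–Wolfe method with exact line search. Table 1 summarizes the results for the four methods compared by Larsson, Patriksson and Rydergren.

**Table 1.** Dimension-free rates under (A1)–(A3), for fixed $G$, $D$ and sufficiently small $\rho/D$.

| Search | Euclidean regularization, prolonged | Linear subproblem |
|---|---|---|
| Multi-dimensional | $\Theta(1/\log t)$ | none |
| One-dimensional | none | none |

One small change restores a polynomial bound: centre the regularization at the previous column instead of at the master solution. The proof is the standard one for normalized gradient steps (Nesterov, 1984), and we include it for comparison.

**Proposition 10 (Moving the centre).** *Assume (A1) and (A2), and let $0<r\le\rho$. Put $y^{-1}=x^0$, and generate the columns by*

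$$y^t=\arg\min_{x\in X}\ \langle\nabla f(x^t),x\rangle+\frac{\|\nabla f(x^t)\|}{2r}\|x-y^{t-1}\|^2.$$

*Then $f(x^t)\le f_r$ for all $t\ge D^2/r^2$.*

*Proof.* Let $d^s=-\nabla f(x^s)/\|\nabla f(x^s)\|$, so that $y^s$ is the projection of $y^{s-1}+rd^s$ onto $X$. As long as $f(x^s)>f_r$, optimality in the master problem and the argument for (3) give

$$\langle d^s,x^*-y^{s-1}\rangle\ge\langle d^s,x^*-x^s\rangle>r.$$

Hence $\|y^s-x^*\|^2<\|y^{s-1}-x^*\|^2-r^2$. This can happen fewer than $D^2/r^2$ times. □

## 6 Conclusion

For the Euclidean regularization under (A1)–(A3), the convergence theorem for SDN can be strengthened to a dimension-free rate. This rate is exactly logarithmic, even for infinitely differentiable objectives. Without a lower bound on the distance from the level set to the boundary, no dimension-free rate exists.

The dimension of our example is proportional to the length of its run. We leave open whether the same exponential iteration count can occur in a dimension that is polynomial in $D^2/(\rho r)$.

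## References

Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Mathematical Programming **195** (2022) 553–603

García, R., Marín, A., Patriksson, M.: Column generation algorithms for nonlinear optimization, I: Convergence analysis. Optimization **52** (2003) 171–200

García, R., Marín, A., Patriksson, M.: Column generation algorithms for nonlinear optimization, II: Numerical investigations. Computers & Operations Research **38** (2011) 591–604

Holloway, C.A.: An extension of the Frank and Wolfe method of feasible directions. Mathematical Programming **6** (1974) 14–27

Jaggi, M.: Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In: Proceedings of the 30th International Conference on Machine Learning (2013) 427–435

Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Mathematical Programming **90** (2001) 1–25

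Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Mathematica **34** (1970) 43–68

Lacoste-Julien, S.: Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345 (2016)

Larsson, T., Migdalas, A., Patriksson, M.: A generic column generation principle: Derivation and convergence analysis. Operational Research **15** (2015) 163–198

Larsson, T., Patriksson, M., Rydergren, C.: Applications of simplicial decomposition with nonlinear column generation to nonlinear network flows. In: Network Optimization, P.M. Pardalos, D.W. Hearn and W.W. Hager, eds., Springer, Berlin (1997) 346–373

Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geometriae Dedicata **38** (1991) 211–227

Nesterov, Yu.E.: Minimization methods for nonsmooth convex and quasiconvex functions. Matekon **29** (1984) 519–531

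von Hohenbalken, B.: Simplicial decomposition in nonlinear programming algorithms. Mathematical Programming **13** (1977) 49–68
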